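\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{The modulus of stability of the compatibility condition in linearized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized optimal transport represents a probability measure by its optimal map from a fixed reference. Its guarantees rest on transformations that are compatible with the reference and a template. Khurana, Kannan, Cloninger and Moosm\"uller showed that the Jacobian of a compatible gradient map commutes with that of the optimal map. We prove a stable version of this theorem for arbitrary Brenier maps in dimension $n\ge3$. For smooth pairs of finite type with simple spectrum, we determine the interior modulus of stability, from above and from below, through the $L^2$ norm of an explicit function built from iterated brackets. Infinitely many optimal H\"older exponents occur. For a generic pair, eigenvalue crossings included, the compatible gradient maps lie in a space of dimension $n+2$. The optimal exponent is then $2/3$ for $n\ge4$. In dimension three it is $7/11$ near an explicit surface and $2/3$ away from it.
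\end{abstract}

\section{Introduction}

We study the transformations of a probability measure $\mu$ on $\RR^n$ that can be followed by Linear Optimal Transport (LOT). This embedding \cite{wang13} fixes a reference $\sigma$ and uses the optimal transport map $T_\sigma^\mu$ as a feature of $\mu$. When a class of measures is obtained by pushing one template $\mu$ forward under maps $S$, results on distances and on linear separability \cite{aldroubi,khurana,moosmueller} rely on the \emph{compatibility condition}
\[
T_\sigma^{S_\sharp\mu}=S\circ T_\sigma^\mu .
\]

Shifts and scalings are always compatible. For $n\ge2$ they are the only diffeomorphisms that are compatible with every template \cite{aldroubi}. Special pairs $(\sigma,\mu)$ admit more, such as coordinatewise or radial maps \cite{boissard}. For a fixed pair, the main theorem of Khurana, Kannan, Cloninger and Moosm\"uller \cite{khurana} says that the Jacobian of a compatible $C^1$ gradient map has a common eigenbasis with the Jacobian of $T_\sigma^\mu$. The same commutation relation appears in work of Frisch, Podvigina, Villone and Zheligovsky \cite{frisch} on omni-potential flows. They construct many such flows in the plane and leave open how general they are in higher dimensions. Jenssen and Kogan \cite{jenssen} study the local problem of prescribing the eigenvectors of a Jacobian, and Han and Zhu \cite{han} use the infinitesimal form of compatibility.

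These results concern exact compatibility, while data will at best be nearly compatible. Continuity estimates for the embedding \cite{merigot,moosmueller,wangwang} show that a map close to a compatible one is nearly compatible. We address the converse: how close must a nearly compatible map be to satisfying the conclusion of \cite{khurana}?

The paper makes two contributions. First, we answer this question with matching upper and lower bounds for all smooth pairs of finite type with simple spectrum (Section~\ref{sec:stable}). The transformation may be any Brenier map, possibly discontinuous. The answer depends on how the eigenplanes of the optimal map fail to be integrable, and we give examples with optimal exponents $7/11,\,3/5,\,11/19,\dots$ Second, we find the optimal exponent for a generic pair in every dimension $n\ge3$ (Section~\ref{sec:generic}). This requires estimates across eigenvalue crossings and across the set where the non-integrability degenerates, because small perturbations remove neither. The proofs are collected in the appendices, where the sources of the analytic tools are credited.

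\section{Tools from optimal transport}

Let $\mathcal P_2(\RR^n)$ be the space of probability measures with finite second moment, with the Wasserstein distance $W_2$. We write $\|\cdot\|_\sigma$ for the norm of $L^2(\sigma)$, $\|\cdot\|$ for that of $L^2(dx)$, $|E|$ for Lebesgue measure, and $J_S$ for the Jacobian of $S$.

\begin{theorem}[Brenier \cite{brenier}]
Let $\sigma,\nu\in\mathcal P_2(\RR^n)$ with $\sigma$ absolutely continuous. Up to $\sigma$-null sets there is exactly one gradient of a convex function that pushes $\sigma$ to $\nu$. This map $T_\sigma^\nu$ is the unique optimal transport for the quadratic cost.
\end{theorem}

Let $\Psi$ be the set of $\psi\in C^\infty(\RR^n)$ with $c_0I\preceq D^2\psi\preceq C_0I$ for some $c_0,C_0>0$. The following assumptions hold throughout.
\begin{itemize}
\item We have $n\ge3$. The template $\mu\in\mathcal P_2(\RR^n)$ is concentrated on a connected open set $\Omega$, on which it has a density that is locally bounded above and away from zero.
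\item The reference is $\sigma=(\nabla\psi)_\sharp\mu$ with $\psi\in\Psi$.
\end{itemize}
We put $A=D^2\psi$. Then $T_\mu^\sigma=\nabla\psi$, and $T:=T_\sigma^\mu=\nabla\psi^*$ has Jacobian $A(x)^{-1}$ at $\nabla\psi(x)$.

\subsection{Linear optimal transport and the compatibility defect}

The LOT distance is $W^{\rm LOT}_{2,\sigma}(\nu_1,\nu_2)=\|T_\sigma^{\nu_1}-T_\sigma^{\nu_2}\|_\sigma$. A \emph{gradient map} is a map $S\in L^2(\mu)$ of the form $\nabla\varphi$ with $\varphi\in H^1_{\rm loc}(\Omega)$. A \emph{Brenier map} is a map $T_\mu^\nu$ with $\nu\in\mathcal P_2(\RR^n)$. Its convex potential is finite on $\Omega$, so it is a gradient map.

\begin{definition}
The \emph{compatibility defect} of $S\in L^2(\mu)$ is
\[
\eps(S)=\|S\circ T_\sigma^\mu-T_\sigma^{S_\sharp\mu}\|_\sigma .
\]
The map $S$ is \emph{compatible} if $\eps(S)=0$.
\end{definition}

Note that $\eps(S)\le2\|S\|_\mu$ and that $\eps(tS)=t\eps(S)$ for $t>0$.

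\section{Stability of the compatibility condition}\label{sec:stable}

The commutation statement of \cite{khurana} says that a compatible $C^1$ gradient map belongs to the linear space
\[
\CC=\{\nabla\varphi:\ \varphi\in\mathcal D'(\Omega),\ L\varphi=0\},\qquad L\varphi:=D^2\varphi\,A-A\,D^2\varphi .
\]
For compact $K\subset\Omega$, let $d_K(S)$ be the distance from $S$ to $\CC$ in $L^2(K,\mu)$. We want the best bound for $d_K(S)$ in terms of $\eps(S)$.

{\bf Pairs of finite type:} The entries $L_{ij}$ of $L$ have symbols
\[
p_{ij}(x,\xi)=\xi_i(A(x)\xi)_j-\xi_j(A(x)\xi)_i .
\]
These all vanish at $\xi\ne0$ exactly when $\xi$ is an eigenvector of $A(x)$. Write $\{f,g\}=H_fg=\nabla_\xi f\cdot\nabla_xg-\nabla_xf\cdot\nabla_\xi g$. Let $p^{(1)}=(p_{ij})$, and let $p^{(k+1)}$ be the vector of all brackets of an entry of $p^{(1)}$ with an entry of $p^{(k)}$. Each $p^{(k)}$ is a homogeneous polynomial in $\xi$. Set
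\[
\tau_k=|p^{(1)}|+\dots+|p^{(k)}| .
\]

\begin{definition}
The pair $(\sigma,\mu)$ is of \emph{finite type} if for every $x\in\Omega$ some $\tau_k(x,\cdot)$ has no zero in $\mathbb C^n\setminus\{0\}$. The \emph{type} of $x$ is the least $k$ for which $\tau_k(x,\cdot)$ has no zero in $\RR^n\setminus\{0\}$. On a compact set where the type is at most $\kappa$, we define for $0<\lambda\le1$
\[
R_\lambda(x)=\max_{\xi\in S^{n-1}}\ \min_{2\le k\le\kappa}\Big(\frac{\lambda}{\tau_k(x,\xi)}\Big)^{1/(k-1)} .
\]
\end{definition}

The type is upper semicontinuous. We have $c\lambda\le R_\lambda\le C\lambda^{1/(\kappa-1)}$, so increasing $\kappa$ changes $R_\lambda$ only by a bounded factor. If $A$ has simple spectrum, with unit eigenvectors $e_1,\dots,e_n$, then finite type means that each hyperplane field $e_i^\perp$ is bracket generating; see \eqref{eq:lie}. For intuition, $R_\lambda(x)$ is the radius of a piece of hypersurface through $x$ whose normal can be kept within an angle $\lambda$ of an eigenvector.

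\begin{theorem}[Modulus of stability]\label{thm:main}
Let $(\sigma,\mu)$ be of finite type and let $K\subset\Omega$ be compact.
\begin{enumerate}
\item[(a)] The space $\CC$ is finite dimensional, consists of smooth maps, and contains every compatible gradient map.
\item[(b)] Suppose that each point of $K$ at which $A$ has a multiple eigenvalue has type at most $4$. Then for every Brenier map $S$ and every $\lambda\in(0,1]$,
\[
d_K(S)\le C\Big(\frac{\eps(S)}{\lambda}+\lambda\,\|R_\lambda\|_{L^2(K)}\,\|S\|_\mu\Big).
\]
\item[(c)] Let $K_0$ be a compact subset of the interior of $K$ on which $A$ has simple spectrum. For every small $\lambda$ there is a smooth Brenier map $S_\lambda$, equal to the identity outside $K$ and with $\frac12I\preceq J_{S_\lambda}\preceq2I$, such that
\[
d_K(S_\lambda)\ge c\Big(\frac{\eps(S_\lambda)}{\lambda}+\lambda\,\|R_\lambda\|_{L^2(K_0)}\Big).
\]
\end{enumerate}
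The constants $c,C>0$ do not depend on $S$ or $\lambda$.
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:compat}, and parts (b) and (c) in Appendix~\ref{app:stable}.
\end{proof}

We call $\theta$ a \emph{stability exponent} on $K$ if $d_K(S)\le C\|S\|_\mu^{1-\theta}\eps(S)^\theta$ for all Brenier maps $S$. Every smaller positive number is then a stability exponent too.

\begin{corollary}\label{cor:holder}
Let $(\sigma,\mu)$ be of finite type, let $\gamma>0$, and put $\theta=\frac{1+\gamma}{2+\gamma}$. If $K$ is as in (b) and $\|R_\lambda\|_{L^2(K)}=O(\lambda^\gamma)$, then $\theta$ is a stability exponent on $K$. If $\theta$ is a stability exponent on $K$, then $\|R_\lambda\|_{L^2(K_0)}=O(\lambda^\gamma)$ for every $K_0$ as in (c).

In particular, when $A$ has simple spectrum on $\Omega$, the number $\theta$ is a stability exponent on all compact sets if and only if $R_\lambda=O(\lambda^\gamma)$ in $L^2_{\rm loc}(\Omega)$.
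\end{corollary}
\begin{proof}
For the first claim we may assume $\|S\|_\mu=1$ and $\eps(S)>0$. Take $\lambda=(\eps(S)/2)^{1/(2+\gamma)}$ in (b). For the second, $d=d_K(S_\lambda)$ satisfies $d\le C\eps(S_\lambda)^\theta\le C(\lambda d)^\theta$. Hence $c\lambda\|R_\lambda\|_{L^2(K_0)}\le d\le C\lambda^{1+\gamma}$.
\end{proof}

\begin{example}[A shear with a ridge]\label{ex:ridge}
Let $0<d_1<\dots<d_n$, $\mathbf 1=(1,\dots,1)$ and $t=\mathbf1\cdot x$. For an integer $m\ge0$ take
\[
\psi(x)=\tfrac12\sum_id_ix_i^2+g(t),\qquad g''\ge0,\quad g'''(t)=t^me^{-t^2}.
\]
Then $A=\operatorname{diag}(d_i)+g''\mathbf 1\mathbf 1^\top$. An eigenvector orthogonal to $\mathbf 1$ would lie on a coordinate axis, which is impossible. So the spectrum is simple and $\mathbf1\cdot e_i\ne0$. For distinct $i,j,k$, both $D^3\psi(e_i,e_j,e_k)$ and, by \eqref{eq:frame}, $[e_j,e_k]\cdot e_i$ are nonvanishing multiples of $t^m$. Each further bracket lowers the order of vanishing by one, because $e_j\cdot\nabla t\neq0$. By \eqref{eq:lie} and \eqref{eq:near}, the pair is of finite type, and locally
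\[
\tau_k(x,e_i)\asymp|t|^{m+2-k}\quad(2\le k\le m+2),\qquad R_\lambda\asymp\min\big(\lambda|t|^{-m},\lambda^{1/(m+1)}\big).
\]
On a closed ball $K\subset\Omega$ centered on $\{t=0\}$, this gives $\|R_\lambda\|_{L^2(K)}\asymp\lambda$ for $m=0$ and $\|R_\lambda\|_{L^2(K)}\asymp\lambda^{3/(2m+2)}$ for $m\ge1$. The largest stability exponent on $K$ is therefore $2/3$ for $m=0$, and
\[
\frac{2m+5}{4m+7}\qquad\text{for } m\ge1 .
\]
\end{example}

\begin{remark}
Compared with \cite{khurana}, Theorem~\ref{thm:main} asks less of $S$ and more of the pair. The pairs with a constant eigenbasis considered there are not of finite type, and neither is any pair in the plane. Our estimates are interior, and we make no claim up to $\partial\Omega$. Part (b) also leaves out eigenvalue crossings of type greater than $4$. The next section shows that these do not occur generically.
\end{remark}

\section{Compatibility for generic references and templates}\label{sec:generic}

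We give $\Psi$ the topology defined by $\sup_{\RR^n}|D^2\psi|$ and the $C^k$ norms on balls. It is an open subset of a Fr\'echet space, hence a Baire space. One may fix either $\mu$ or $\sigma$ and let $\psi$ determine the other. For $n=3$, set
\[
\Gamma=\{x:\ D^3\psi(x)(e_1,e_2,e_3)=0\text{ for some orthonormal eigenbasis of }A(x)\}.
\]

\begin{theorem}[Generic exponents]\label{thm:generic}
There is a dense $G_\delta$ set $\mathcal G\subset\Psi$, independent of $\mu$ and $\Omega$, such that the following holds for $\psi\in\mathcal G$ and every compact $K\subset\Omega$ with nonempty interior.
\begin{enumerate}
\item[(a)] The pair is of finite type, every point has type at most $4$, and
\[
\CC=\{x\mapsto ax+c\,T_\mu^\sigma(x)+b:\ a,c\in\RR,\ b\in\RR^n\}.
\]
\item[(b)] If $n=3$, then $7/11$ is a stability exponent on $K$. It is the largest one if the interior of $K$ meets $\Gamma$. If $K\cap\Gamma=\emptyset$, the largest one is $2/3$.
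\item[(c)] If $n\ge4$, the largest stability exponent on $K$ is $2/3$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

For a generic pair, compatibility thus determines the eigenvalues of $J_S$ up to two constants: $J_S=aI+cA$ on $\Omega$. In particular, no shear $x\mapsto Qx+b$ with $Q$ symmetric and not scalar is compatible. Conversely, a map in (a) is compatible whenever $aI+cA\succeq0$ on $\RR^n$, since then $S\circ T$ has Jacobian $aA^{-1}+cI\succeq0$.

For a given closed ball $K$, both alternatives in (b) occur on nonempty open subsets of $\Psi$. Indeed, translate Example~\ref{ex:ridge} to the center of $K$. Then $D^3\psi(e_1,e_2,e_3)$ has no zero on $K$ if $m=0$ and changes sign if $m=1$, and both properties survive small perturbations.

{\bf Distortion of the LOT distance:} Stability exponents also control how much LOT overestimates distances from the template.

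\begin{corollary}
Let $\theta$ be a stability exponent on $K$ and let $N>0$. Suppose that $S=\nabla\varphi$ is $N$-Lipschitz on $\RR^n$, that $\varphi$ is convex, and that $\|S\|_\mu\le N$. Then
\[
W^{\rm LOT}_{2,\sigma}(\mu,S_\sharp\mu)^2-W_2(\mu,S_\sharp\mu)^2\ge c_N\,d_K(S)^{2/\theta}.
\]
For $n=3$ and $\psi\in\mathcal G$ the power is $22/7$. For large $N$ it cannot be lowered if the interior of $K$ meets $\Gamma$.
\end{corollary}
\begin{proof}
Put $F=T_\sigma^{S_\sharp\mu}\circ\nabla\psi$, so that $F_\sharp\mu=S_\sharp\mu$ and $\|F-S\|_\mu=\eps(S)$. The left side equals
\[
2\int x\cdot(S-F)\,d\mu=2\int\big(\varphi(x)+\varphi^*(F)-x\cdot F\big)\,d\mu\ge\eps(S)^2/N .
\]
For $S=S_\lambda$ the same expression is at most $2\eps(S_\lambda)^2$. These are the maps that rule out exponents above $7/11$ in Theorem~\ref{thm:generic}.
\end{proof}

\appendix

\section{Compatibility condition proofs}\label{app:compat}

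The first two lemmas compare the defect with quantities that are linear in $S$.

\begin{lemma}\label{lem:comm}
For every open $U\Subset\Omega$ and every gradient map $S=\nabla\varphi$, we have $\|L\varphi\|_{H^{-1}(U)}\le C\eps(S)$.
\end{lemma}
\begin{proof}
Write $T_\sigma^{S_\sharp\mu}=\nabla g$. The convex function $g$ is finite, hence locally Lipschitz, on $\nabla\psi(\Omega)$. Put
\[
f=A\nabla\varphi-\nabla(g\circ\nabla\psi)=A\,(S-\nabla g\circ\nabla\psi).
\]
Then $\|f\|_{L^2(U)}\le C\eps(S)$. Since $D^3\psi$ is symmetric, $\partial_if_j-\partial_jf_i=L_{ij}\varphi$.
\end{proof}

The next lemma is a known stability estimate, see \cite{manole}. We include its short proof.

\begin{lemma}\label{lem:bregman}
Let $g\in C^2(\RR^n)$ with $c_0I\preceq D^2g\preceq C_0I$, and let $S\in L^2(\mu)$. Then $\eps(S)\le(1+\sqrt{C_0/c_0})\,\|S\circ T-\nabla g\|_\sigma$.
\end{lemma}
\begin{proof}
The function $D(y,z)=g(y)+g^*(z)-y\cdot z$ lies between $|z-\nabla g(y)|^2/(2C_0)$ and $|z-\nabla g(y)|^2/(2c_0)$. The maps $F=T_\sigma^{S_\sharp\mu}$ and $S\circ T$ push $\sigma$ to the same measure, so optimality gives $\int D(y,F)\,d\sigma\le\int D(y,S\circ T)\,d\sigma$. Thus $\|F-\nabla g\|_\sigma\le\sqrt{C_0/c_0}\,\|S\circ T-\nabla g\|_\sigma$.
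\end{proof}

We now apply the classical proof of Korn-type inequalities by the Nullstellensatz, see \cite{smith}, to the commutators of the $L_{ij}$. We use the inequality of Ne\v cas \cite[Section 2]{amrouche}: on a bounded Lipschitz domain and for every integer $k$,
\[
\|u\|_{H^k}\le C(\|\nabla u\|_{H^{k-1}}+\|u\|_{H^{k-1}}).
\]

\begin{lemma}\label{lem:korn}
Let the pair be of finite type. Then the kernel $\mathcal N$ of $L$ in $\mathcal D'(\Omega)$ is finite dimensional and consists of smooth functions. For every compact $K\subset\Omega$ there are an open set $U$ with $K\subset U\Subset\Omega$ and an integer $s_0\ge0$ such that
\[
\min_{\varphi_0\in\mathcal N}\|\varphi-\varphi_0\|_{H^{-s_0}(U)}\le C\|L\varphi\|_{H^{-1}(U)}\qquad\text{for all }\varphi\in H^1(U).
\]
\end{lemma}
\begin{proof}
Let $U\Subset\Omega$ be a smooth connected domain and let $x\in\overline U$. By the Nullstellensatz there is $m$ such that every monomial $\xi^\alpha$ of degree $m$ is a combination of finitely many entries of the $p^{(k)}(x,\cdot)$, with real homogeneous polynomials as coefficients. This says that a linear map depending smoothly on $x$ is surjective. It remains true near $x$ and for larger $m$. By compactness and a partition of unity, one $m$ works on $\overline U$, with coefficients smooth in $x$.

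The entries of $p^{(k)}$ are the principal symbols of iterated commutators of the $L_{ij}$, and these commutators lie in the left ideal generated by the $L_{ij}$. So there are differential operators with smooth coefficients such that
\begin{equation}\label{eq:null}
\partial^\alpha=\sum_{i,j}Q^\alpha_{ij}L_{ij}+Q_0^\alpha,\qquad |\alpha|=m,\quad \operatorname{ord}Q_0^\alpha<m .
\end{equation}
If $L\varphi=0$ and $\varphi\in H^s_{\rm loc}$, then \eqref{eq:null} gives $\varphi\in H^{s+1}_{\rm loc}$. Hence the kernel $\mathcal N(U)$ on $U$ consists of smooth functions. Their derivatives of order less than $m$ solve a linear ODE along every curve, so they are determined by their values at one point. Thus $\mathcal N(U)$ is finite dimensional, and restriction to any nonempty open subset is injective. Along an exhaustion of $\Omega$ the dimension is nonincreasing, and so eventually constant. We fix $U\supset K$ so large that $\mathcal N(U)=\mathcal N|_U$.

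Choose $s_0$ with $s_0+m>\operatorname{ord}Q^\alpha_{ij}$ for all indices. Applying the inequality of Ne\v cas $m$ times and then \eqref{eq:null} gives
\[
\|\varphi\|_{H^{-s_0}(U)}\le C\big(\|L\varphi\|_{H^{-1}(U)}+\|\varphi\|_{H^{-s_0-1}(U)}\big).
\]
If the claim failed, there would be unit vectors $\varphi_l\perp\mathcal N$ in $H^{-s_0}(U)$ with $L\varphi_l\to0$ in $H^{-1}(U)$. By compactness a subsequence converges in $H^{-s_0-1}(U)$, and so by the last inequality in $H^{-s_0}(U)$. Its limit is a unit vector of $\mathcal N$ orthogonal to $\mathcal N$, a contradiction.
\end{proof}

Lemmas~\ref{lem:comm} and~\ref{lem:korn} prove Theorem~\ref{thm:main}(a).

Near a point with simple spectrum, let $Ae_i=a_ie_i$ with $(e_i)$ smooth and orthonormal. Subscripts on $\psi$ and $\varphi$ will denote components of their derivative tensors in this frame. Differentiating $Ae_i=a_ie_i$ gives
\begin{equation}\label{eq:frame}
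\psi_{ijk}=(a_i-a_j)\,(\partial_{e_k}e_i)\cdot e_j\qquad(i\ne j).
\end{equation}
The following computation is an instance of the algebraic-differential system for eigenvalues studied in \cite{jenssen}. The resulting potentials correspond to the Zeldovich-type flows of \cite{frisch}.

\begin{lemma}\label{lem:rigid}
Let the pair be of finite type. Suppose that at one point of $\Omega$ the spectrum is simple and $\psi_{ijk}\ne0$ for all distinct $i,j,k$. Then $\CC=\{ax+c\nabla\psi+b\}$.
\end{lemma}
\begin{proof}
These maps clearly lie in $\CC$. Let $\varphi\in\mathcal N$. Near the given point, $D^2\varphi\,e_i=b_ie_i$ for smooth $b_i$. Comparing \eqref{eq:frame} with its analogue for $\varphi$ gives $\varphi_{ijk}=c_{ij}\psi_{ijk}$, where $c_{ij}=(b_i-b_j)/(a_i-a_j)$. By symmetry $c_{ij}=c_{ik}$ for distinct $i,j,k$, so all $c_{ij}$ agree. Hence $D^2\varphi=aI+cA$ with smooth functions $a,c$.

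The symmetry of $D^3\varphi$ now gives $\partial_{e_k}a+a_i\partial_{e_k}c=0$ for all $i\ne k$. There are at least two such $i$, so $a$ and $c$ are constant near the point. The unique continuation in the proof of Lemma~\ref{lem:korn} extends the conclusion to $\Omega$.
\end{proof}

\section{Weighted subelliptic estimates}\label{app:sub}

\subsection{Brackets of length at most four}

The next lemma will be used at eigenvalue crossings, where there is no smooth eigenbasis. Step 1 of its proof is a semiclassical form of the estimate of Bolley, Camus and Nourrigat \cite{bcn}, obtained with H\"ormander's group commutators \cite{hormander}. The remaining steps carry the multiplier method of Helffer and Mohamed \cite{helffer} to phase space by means of the Wick calculus \cite{lerner}. The scale $h^{1/3}$ is the one that Montgomery \cite{montgomery} found for a vanishing magnetic field.

Write $p^w$ for the semiclassical Weyl quantization with parameter $h$. For symbols that are bounded with all derivatives we use the standard facts \cite[Chapter 4]{zworski}: $p^w$ is uniformly bounded on $L^2$; the symbols of $p^wq^w$ and $\frac ih[p^w,q^w]$ are $pq+O(h)$ and $\{p,q\}+O(h)$ in the same class; and $p\ge c>0$ implies $p^w\ge c/2$ for small $h$.

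\begin{lemma}\label{lem:wick}
Let $p_1,\dots,p_N$ be real functions on $\RR^{2n}$, bounded with all derivatives. Let $p^{(k)}$ be the vector of their brackets of length $k$, and assume $\sum_{k\le4}|p^{(k)}|\ge c>0$. Put
\[
\ell=|p^{(1)}|+|p^{(2)}|+h^{1/3}\big(|p^{(3)}|+h^{1/4}\big)^{2/3},\qquad w(x)=\inf_\xi\ell(x,\xi).
\]
Then for small $h$ and all $u\in L^2(\RR^n)$,
\[
\int w|u|^2dx\le CE^2,\qquad\text{where } E^2=h^{-1}\sum_j\|p_j^wu\|^2 .
\]
\end{lemma}
\begin{proof}
{\bf Step 1: $h^{1/2}\|u\|^2\le CE^2$.} Let $P_j=p_j^w$ and $Y_j=iP_j/h$. For a word $I$ of length $k$, the iterated commutator is $Y_I=iP_I/h$ with $P_I=p_I^w+O(h)$, where $p_I$ is the corresponding bracket. Let $U_I(t)$ be the iterated group commutator of the unitary operators $e^{tY_j}$. It is a product of boundedly many factors $e^{\pm tY_j}$, so
\[
\|(U_I(t)-1)u\|\le Cth^{-1/2}E .
\]
The operator $U_I'U_I^{-1}$ is a sum of terms $\pm Y_j$ conjugated by such factors. Expand the conjugations by Taylor's formula, starting with the innermost. Every iterated commutator has norm $O(1/h)$, and conjugation preserves norms. The result is therefore a polynomial in $t$ of degree less than $k$, plus $O(t^k/h)$. For fixed $h$ we have $U_I(t)=1+t^kY_I+O(t^{k+1})$, so the polynomial is $kt^{k-1}Y_I$.

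Take $t^k=\eta h$ with $0<\eta<1$. Then $\|U_I(s)-1\|\le C\eta$ for $0\le s\le t$, and integration gives $U_I(t)-1=i\eta P_I+O(\eta^2+\eta t)$. For $k\le4$ we obtain
\[
\|P_Iu\|\le C\eta^{-1}h^{-1/4}E+C(\eta+h^{1/4})\|u\| .
\]
By hypothesis $\|u\|\le C\sum_{|I|\le4}\|P_Iu\|$. A small fixed $\eta$ completes this step.

{\bf Step 2: Wick calculus.} Let $W:L^2(\RR^n)\to L^2(\RR^{2n})$ be the isometric Gaussian wave packet transform, and let $\Op(a)=W^*aW$. The Weyl symbol of $\Op(a)$ is $a*G$, where $G(z)=(\pi h)^{-n}e^{-|z|^2/h}$. With $d\nu=|Wu|^2dz$ we have $\langle\Op(a)u,u\rangle=\int a\,d\nu$ and $\|\Op(a)u\|^2\le\int a^2d\nu$ for real $a$.

Let $p$ be bounded with all derivatives and let $a$ be bounded. In the second formula below let $a$ also be Lipschitz. Then
\begin{align}
p^w\Op(a)&=\Op(pa)+O(h^{1/2}\|a\|_\infty),\label{eq:w1}\\
\tfrac ih[p^w,\Op(a)]&=\Op(H_pa)+O(\|a\|_\infty).\label{eq:w2}
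\end{align}
To see this, normalize $\|a\|_\infty=1$. Let $S_{1/2}$ be the class of symbols with $|\partial^\alpha b|\le C_\alpha h^{-|\alpha|/2}$. Their quantizations are uniformly bounded. For $b=a*G\in S_{1/2}$, the composition formula gives $p^wb^w=(pb+\frac h{2i}\{p,b\})^w+O(h)$, because the remainder carries $h^2$ and two derivatives of each factor. The same holds in the other order. Since $H_p$ is divergence free,
\begin{align*}
(pb-(pa)*G)(z)&=\int(p(z)-p(z'))\,G(z-z')\,a(z')\,dz',\\
(H_pb-(H_pa)*G)(z)&=\int(H_p(z)-H_p(z'))\cdot\nabla G(z-z')\,a(z')\,dz'.
\end{align*}
These lie in $h^{1/2}S_{1/2}$ and $S_{1/2}$ respectively, which proves \eqref{eq:w1} and \eqref{eq:w2}.

{\bf Step 3: $\II:=\int\ell\,d\nu\le CE^2$.} We may assume that $\delta=E/\II^{1/2}$ is at most $1$. The function $\ell$ is bounded and Lipschitz, uniformly in $h$, and $\ell\ge h^{1/2}$. Moreover, almost everywhere,
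\begin{equation}\label{eq:ell}
|p^{(3)}|+|H_{p_j}\ell|\le C\big(|p^{(2)}|+|p^{(3)}|+h^{1/4}\big)\le Ch^{-1/2}\ell^{3/2}.
\end{equation}
We estimate the terms of $\ell$ in turn. By \eqref{eq:w1} with $a=\operatorname{sign}p_j$ and by Step 1,
\[
\int|p_j|\,d\nu\le\|P_ju\|\|u\|+Ch^{1/2}\|u\|^2\le CE^2 .
\]

Next let $q=\{p_j,p_k\}$, $a=q/\ell$ and $u'=\Op(a)u$. Then $|a|\le1$, and $|H_{p_l}a|\le C(\ell/h)^{1/2}$ by \eqref{eq:ell}. So \eqref{eq:w2} gives $\|P_lu'\|\le Ch^{1/2}\II^{1/2}$ for all $l$. By \eqref{eq:w1} and $q^w=\frac ih[P_j,P_k]+O(h)$,
\[
\int\frac{q^2}\ell\,d\nu\le h^{-1}\big(\|P_ju\|\|P_ku'\|+\|P_ku\|\|P_ju'\|\big)+CE^2\le C\delta\II .
\]
By Cauchy--Schwarz, $\int|q|\,d\nu\le C\delta^{1/2}\II$.

Finally let $r=\{p_l,q\}$ and $b=hqr/\ell^2$. By \eqref{eq:ell} and $\ell^2\ge h$,
\[
|b|\le C(h\ell)^{1/2},\qquad H_{p_l}b=hr^2/\ell^2+O(|q|).
\]
By \eqref{eq:w2},
\[
\Big|\int H_{p_l}b\,d\nu\Big|\le2h^{-1}\|P_lu\|\,\|\Op(b)u\|+Ch^{1/2}\|u\|^2\le C\delta\II .
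\]
Hence $\int hr^2\ell^{-2}d\nu\le C\delta^{1/2}\II$, and H\"older's inequality gives $\int h^{1/3}|r|^{2/3}d\nu\le C\delta^{1/6}\II$. Adding these bounds and that of Step 1 yields $\II\le C\delta^{1/6}\II$. So $\delta$ is bounded below.

{\bf Step 4.} The function $w$ is uniformly Lipschitz, so $\Op(w)$ is multiplication by $w+O(h^{1/2})$. Therefore $\int w|u|^2dx\le\II+Ch^{1/2}\|u\|^2\le CE^2$.
\end{proof}

\subsection{Simple spectrum}\label{app:simple}

We work in a small neighborhood of a point with simple spectrum and type at most $\kappa$. In the eigenframe, the entries of $p^{(1)}$ are
\begin{equation}\label{eq:factor}
(a_j-a_l)(e_l\cdot\xi)(e_j\cdot\xi).
\end{equation}
A unit vector $\xi$ is thus within $C|p^{(1)}(x,\xi)|$ of some $\pm e_i(x)$. For that $i$,
\begin{equation}\label{eq:near}
\tau_k(x,e_i(x))\le C\tau_k(x,\xi)\qquad(k\le\kappa).
\end{equation}
Fix $i$. Let $X_j=e_j\cdot\nabla$ for $j\ne i$, and let $X_I$ be the iterated Lie brackets of these fields. Near $\xi=e_i$, the entries \eqref{eq:factor} and the symbols $e_j\cdot\xi$, $j\ne i$, generate the same ideal of smooth functions. By the Leibniz rule, so do their Poisson brackets of length at most $k$. Hence
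\begin{equation}\label{eq:lie}
\tau_k(x,e_i(x))\asymp\sum_{|I|\le k}|X_I(x)\cdot e_i(x)| .
\end{equation}
Let $\delta_i$ be the Carnot--Carath\'eodory distance of the $X_j$, with balls $\BB(x,\rho)$. Put $\Lambda(x,\rho)=\max_{2\le k\le\kappa}\rho^k\tau_k(x,e_i(x))$. We use three facts, the first two for small $\rho$.

\begin{enumerate}
\item[(F1)] $|\BB(x,\rho)|\asymp\rho^{n-1}\Lambda(x,\rho)$. In particular the balls are doubling.

Indeed, by Nagel, Stein and Wainger \cite{nsw} the volume is comparable to
\[
\sum|\det(X_{I_1},\dots,X_{I_n})|\,\rho^{|I_1|+\dots+|I_n|},
\]
where the words have length at most $\kappa$. Expand each determinant along its $e_i$ components and use \eqref{eq:lie}.

\item[(F2)] If $|x-y|\le\Lambda(x,\rho)$, then $\delta_i(x,y)\le C\rho$.

By \cite{nsw}, a path on $[0,1]$ with velocity $\sum_{|I|\le\kappa}c_I(t)X_I$ and $|c_I|\le\rho^{|I|}$ joins points at distance $O(\rho)$. Choose $I$ that maximizes $\rho^{|I|}|X_I\cdot e_i|$ at $x$. Along the segment from $x$ to $y$, the function $X_I\cdot e_i$ changes by at most half of its value. So the velocity $y-x$ is $O(\rho^{|I|})X_I+\sum_jO(\rho)X_j$.

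\item[(F3)] Let $B^*$ be a ball about the base point and $B$ a much smaller concentric ball. For every smooth $u$ there is $g\ge0$ with $\|g\|_{L^2(B)}\le C\sum_j\|X_ju\|_{L^2(B^*)}$ and
\[
|u(x)-u(y)|\le\delta_i(x,y)\,(g(x)+g(y))\qquad(x,y\in B).
\]
This is the pointwise form \cite[Sections 3 and 11]{hk} of Jerison's Poincar\'e inequality \cite{jerison}. The function $g$ is a multiple of the maximal function of $\sum_j|X_ju|$ over the balls $\BB$.
\end{enumerate}

\subsection{The estimate for $L$}

Let $v=\sum_hv_h$ be a Littlewood--Paley decomposition, where $h\in\{1,\frac12,\frac14,\dots\}$. For $h<1$ we have $v_h=\beta(hD)v$, with $\beta$ supported in $\{\frac12\le|\xi|\le2\}$. On a closed ball $B$ where the type is at most $\kappa$, define
\[
m_h(x)=\min_{\xi\in S^{n-1}}\ \max_{2\le k\le\kappa}\big(\tau_k(x,\xi)/h\big)^{1/k}.
\]
Extend $m_h$ to $\RR^n$ by composing with the projection onto $B$. Directly from the definition, $ch^{-1/\kappa}\le m_h\le Ch^{-1/2}$, and
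\begin{equation}\label{eq:m}
m_h(x)\le C\Big(1+\frac{|x-y|}h\Big)m_h(y),\qquad \Big(\frac rh\Big)^{1/\kappa}\le\frac{m_h}{m_r}\le\Big(\frac rh\Big)^{1/2}\quad(h\le r).
\end{equation}

\begin{lemma}\label{lem:weighted}
Let $x_0$ have type at most $\kappa$, and suppose that $A(x_0)$ has simple spectrum or that $\kappa=4$. Let $B$ be a sufficiently small ball about $x_0$. Then for every $s\in\RR$ and every $v\in H^s$ supported in $\frac12B$,
\[
\sum_hh^{-2s}\|m_hv_h\|^2\le C\big(\|Lv\|_{H^{s-1}}^2+\|v\|_{H^s}^2\big).
\]
In particular, $\|v\|^2_{H^{s+1/\kappa}}$ satisfies the same bound.
\end{lemma}
\begin{proof}
We cut off the coefficients of $L$ far from $x_0$, which does not change $Lv$. Call a term negligible if it is $O(h^N)\|v\|_{H^s}$ for every $N$. For example, $v_h$ is negligible outside $\frac34B$. We claim that for small $h$, up to negligible terms,
\begin{equation}\label{eq:single}
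\|m_hv_h\|\le C\big(h\|Lv_h\|+\|v_h\|\big).
\end{equation}

{\bf Case 1: $\kappa=4$.} Choose $\zeta_0,\zeta\in C_c^\infty(\RR^{2n})$ supported in $\{\tau_4>0\}$, with $\zeta_0=1$ near $B\times\operatorname{supp}\beta$ and $\zeta=1$ near $\operatorname{supp}\zeta_0$. Lemma~\ref{lem:wick} applies to the family formed by $1-\zeta_0$ and the $\zeta p_{ij}$. Its weight satisfies $w\ge chm_h^2$ on $B$. On $\operatorname{supp}\zeta_0$ this follows from homogeneity in $\xi$ and $h^{1/3}\tau_2^{2/3}\le h+\tau_2$, and elsewhere $\ell\ge1$. The function $(1-\zeta_0)^wv_h$ is negligible because the supports are disjoint. Also $(\zeta p_{ij})^w=-\zeta^wh^2L_{ij}+O(h)$. This gives \eqref{eq:single}.

{\bf Case 2: simple spectrum.} Take a smooth partition $1=\sum_i\omega_i(\xi)$, homogeneous of degree zero, in which $\omega_i$ vanishes near $\pm e_j(x_0)$ for $j\ne i$. Fix $i$ and put $u=\omega_i(D)v_h$. Let $j\ne i$. For $x$ near $x_0$ and $\xi\ne0$ in the support of $\omega_i$, we have $\sum_{l\ne j}(e_l\cdot\xi)^2>0$. So $e_j\cdot\xi$ is a smooth combination of the entries \eqref{eq:factor} there. Quantizing this identity gives, on a small ball $B^*$ about $x_0$,
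\[
\|X_ju\|_{L^2(B^*)}\le C\big(h\|Lv_h\|+\|v_h\|\big).
\]
We have $\Lambda(x,N/m_h(x))\ge Nh$ for $N\ge1$. Since $\delta_i$ is bounded on $B$, (F2) gives
\[
m_h(x)\,\delta_i(x,y)\le C(1+|x-y|/h)\qquad(x,y\in B).
\]
Now $u=k_h*u$, where $k_h=h^{-n}k(\cdot/h)$ for a Schwartz function $k$ of mean zero. Thus $u(x)=\int k_h(x-y)(u(y)-u(x))\,dy$. For $x\in\frac34B$, the part $y\notin B$ is negligible. By (F3), $m_h(x)$ times the remaining part is at most
\[
C\int_B|k_h(x-y)|\,(1+|x-y|/h)\,(g(x)+g(y))\,dy .
\]
Its $L^2$ norm is at most $C\|g\|_{L^2(B)}$. Outside $\frac34B$ the function $u$ is negligible. Summing over $i$ gives \eqref{eq:single}.

{\bf Summation.} Write $Lv_h=\beta(hD)Lv+[L,\beta(hD)]v$. The finite sums $\sum_h\pm h^{1-s}\beta(h\xi)$ are symbols of order $s-1$, uniformly in the signs. Their commutators with $L$ are therefore uniformly bounded from $H^s$ to $L^2$. Averaging over the signs gives
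\[
\sum_hh^{2-2s}\|[L,\beta(hD)]v\|^2\le C\|v\|_{H^s}^2 .
\]
The other terms are summed by the Littlewood--Paley description of Sobolev norms. The finitely many $h$ that are not small contribute at most $C\|v\|_{H^s}^2$.
\end{proof}

\section{Proofs of stability results}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We may assume that $|K|>0$ and $\|S\|_\mu=1$. Since $d_K(S)\le1$ and $R_\lambda\ge c\lambda$, we may also assume that $\lambda$ is small. Write $S=\nabla\varphi$ and $\eps=\eps(S)\le2$.

By Lemmas~\ref{lem:comm} and~\ref{lem:korn} there is $\varphi_0\in\mathcal N$ such that $u=\varphi-\varphi_0$ satisfies
\[
\|u\|_{H^{-s_0}(U)}+\|Lu\|_{H^{-1}(U)}\le C\eps .
\]
Then $\nabla\varphi_0$ is bounded in $H^{-s_0-1}(U)$. Since $\CC$ is finite dimensional, $|D^2\varphi_0|\le C$ on $U$. Hence $D^2u\succeq-CI$ on $U$.

Cover $K$ by finitely many balls $\frac18B$, with $B\subset U$ as in Lemma~\ref{lem:weighted}. We use $\kappa=4$ if the center has a multiple eigenvalue. It suffices to estimate $\nabla u$ on $K\cap\frac18B$ for one such ball.

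Let $\chi,\chi'\in C_c^\infty(\frac12B)$ with $\chi'=1$ near $\operatorname{supp}\chi$. The commutator $[L,\chi]$ has order one. So for $s\le0$,
\[
\|L(\chi u)\|_{H^{s-1}}+\|\chi u\|_{H^s}\le C\big(\eps+\|\chi'u\|_{H^s}\big).
\]
Starting from $s=-s_0$, Lemma~\ref{lem:weighted} with nested cutoffs raises $s$ in steps of $1/\kappa$ until $s=0$. We obtain a function $v=\chi u$, equal to $u$ on $\frac14B$, with
\[
\sum_h\eps_h^2\le C\eps^2,\qquad\eps_h:=\|m_hv_h\| .
\]

The gradient of a convex function $f$ at the center of a ball of radius $r$ is at most $C/r$ times the mean of $|f|$ on that ball \cite[Section 6.3]{evans}. Apply this to $y\mapsto v(y)+C|y-x|^2-\text{const}$, and apply the Poincar\'e inequality to $\sum_{h>r}v_h$. For almost every $x\in\frac18B$ and all small dyadic $r$, this gives
\begin{equation}\label{eq:point}
|\nabla v(x)|\le C\big(r+F_r(x)\big),\qquad F_r(x)=\frac1{|B_r|}\int_{B_r(x)}\Big(\frac1r\sum_{h\le r}|v_h|+\sum_{h>r}|\nabla v_h|\Big).
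\end{equation}
By the first part of \eqref{eq:m}, convolution with a rapidly decreasing kernel at scale $h$ is uniformly bounded for the norm $\|m_h\cdot\|$. This applies to the averaging over $B_r$ with the weight $m_r$. It also gives $\|m_h\nabla v_h\|\le C\eps_h/h$. By the second part of \eqref{eq:m},
\[
r\|m_rF_r\|\le C\sum_{h\le r}(h/r)^{1/\kappa}\eps_h+C\sum_{h>r}(r/h)^{1/2}\eps_h .
\]
Young's inequality for sequences shows that $F=\big(\sum_r(rm_rF_r)^2\big)^{1/2}$ satisfies $\|F\|\le C\eps$.

Given $x$, choose the dyadic $r$ with $\lambda R_\lambda(x)\le r<2\lambda R_\lambda(x)$. For each unit vector $\xi$ there is $k$ with $\tau_k(x,\xi)\ge\lambda R_\lambda(x)^{1-k}$, and then $r^{k-1}\tau_k(x,\xi)\ge\lambda^k$. Thus $rm_r(x)\ge\lambda$, and \eqref{eq:point} becomes
\[
|\nabla v(x)|\le C\big(\lambda R_\lambda(x)+F(x)/\lambda\big).
\]
Taking the $L^2$ norm over $K\cap\frac18B$ finishes the proof.
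\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We may assume $|K_0|>0$. Cover $K_0$ by finitely many small compact pieces to which Appendix~\ref{app:simple} applies. By \eqref{eq:near}, for each $\lambda$ there are a piece $K_1$ and an index $i$ such that
\[
\rho_y=\min_{2\le k\le\kappa}\big(\lambda/\tau_k(y,e_i(y))\big)^{1/(k-1)}
\]
satisfies $\int_{K_1}\rho_y^2\,dy\ge c\|R_\lambda\|_{L^2(K_0)}^2$. We have $c\lambda\le\rho_y\le C\lambda^{1/(\kappa-1)}$, and $h_y:=\Lambda(y,\rho_y)=\lambda\rho_y$.

{\bf One bump.} Fix $y\in K_1$ and write $\rho=\rho_y$ and $h=h_y$. By (F1) and doubling, $\Lambda(x,\rho)\asymp h$ for $x\in\BB(y,2\rho)$. By (F2) there is a fixed $c_1>0$ such that the Euclidean ball of radius $c_1h$ about each such $x$ lies in $\BB(x,\rho/4)$. Let $v_y$ be the Euclidean mollification, at scale $c_1h$, of the function $h^2(1-\delta_i(y,\cdot)/\rho)_+$. Then $v_y$ is supported in $\BB(y,2\rho)$, it is at least $h^2/2$ on $\BB(y,\rho/4)$, and
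\[
|v_y|\le h^2,\qquad|\nabla v_y|\le Ch,\qquad|D^2v_y|\le C,\qquad|X_jv_y|\le Ch^2/\rho=C\lambda h .
\]
For the last bound we use that $|X_j\delta_i(y,\cdot)|\le1$ in distributions, and that the commutator of $X_j$ with a mollifier is uniformly bounded on $L^\infty$.

The ball $\BB(y,\rho/4)$ contains the disc $\{\exp(\sum_js_jX_j)y:|s|<\rho/4\}$. The projection of this disc to $e_i(y)^\perp$ has $(n-1)$-dimensional measure at least $c\rho^{n-1}$. Integrating along lines parallel to $e_i(y)$ gives
\[
\|\nabla v_y\|_{L^1}\ge ch^2\rho^{n-1}\ge ch|\BB(y,2\rho)| .
\]
By Cauchy--Schwarz, $\|\nabla v_y\|^2\ge ch^2|\BB(y,2\rho)|$.

{\bf Packing.} The Vitali covering lemma gives a finite set $Y\subset K_1$ with two properties. The balls $\BB(y,2\rho_y)$, $y\in Y$, are disjoint, and each $x\in K_1$ lies in some $\BB(y,6\rho_y)$ with $y\in Y$ and $\rho_x\le2\rho_y$. By doubling,
\[
\Delta^2:=\sum_{y\in Y}h_y^2\,|\BB(y,2\rho_y)|\ge c\lambda^2\|R_\lambda\|^2_{L^2(K_0)} .
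\]
For small $\lambda$, the function $v=\sum_{y\in Y}v_y$ is supported in the interior of $K$. It satisfies
\[
\|v\|_{C^2}\le C,\qquad\|\nabla v\|\ge c\Delta,\qquad\|v\|+\sum_{j\ne i}\|X_jv\|\le C\lambda\Delta .
\]

{\bf The map.} Put $S_\lambda(x)=x+\eta\nabla v(x)$ and $g=\psi^*+\eta\,(a_iv)\circ T$. For a small fixed $\eta>0$ we have $\frac12I\preceq J_{S_\lambda}\preceq2I$, and $g$ satisfies the hypothesis of Lemma~\ref{lem:bregman} uniformly in $\lambda$. Moreover
\[
S_\lambda-\nabla g\circ\nabla\psi=\eta A^{-1}\Big(\sum_{j\ne i}(a_j-a_i)(X_jv)\,e_j-v\nabla a_i\Big).
\]
So $\eps(S_\lambda)\le C\lambda\Delta$.

The space $\CC$ is finite dimensional and consists of smooth maps. For $S_0\in\CC$ we therefore have
\[
\Big|\int\nabla v\cdot S_0\Big|=\Big|\int v\operatorname{div}S_0\Big|\le C\lambda\Delta\,\|S_0\|_{L^2(K)} .
\]
Hence the projection of $\nabla v$ to $\CC$ in $L^2(K)$ has norm $O(\lambda\Delta)$. The identity map lies in $\CC$, and $\mu$ is comparable to Lebesgue measure on $K$. So $d_K(S_\lambda)\ge c\Delta$ for small $\lambda$, which proves (c).
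\end{proof}

\section{Proofs of genericity results}\label{app:generic}

We first compute some brackets. Let $A(x)\xi=a\xi$ with $\xi\ne0$ real or complex. The dot denotes the bilinear product. Fix a vector $\eta$ with $\eta\cdot\xi=1$. For a constant vector $v$ with $v\cdot\xi=0$, put $p_v=\sum\eta_iv_jp_{ij}$. At $(x,\xi)$,
\[
\nabla_\xi p_v=(A-a)v,\qquad\nabla_xp_v=D^3\psi(\cdot,v,\xi).
\]
If also $w\cdot\xi=0$, then $\sum v_iw_jp_{ij}$ vanishes to second order at $(x,\xi)$. So $p^{(2)}(x,\xi)$ is described by the numbers
\begin{equation}\label{eq:q}
\{p_v,p_w\}=D^3\psi(\xi,Av,w)-D^3\psi(\xi,v,Aw).
\end{equation}
In further brackets, the highest derivative of $\psi$ arises only when $\nabla_\xi p_v\cdot\nabla_x$ falls on $D^3\psi$ each time. If $v,w$ are eigenvectors with eigenvalues $a_v,a_w$, then for $k\ge1$
\begin{equation}\label{eq:top}
H_{p_v}^kp_w=(a_v-a)^{k-1}(a_v-a_w)\,D^{k+2}\psi(\xi,w,v,\dots,v)+\cdots,
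\end{equation}
where the omitted terms involve only derivatives of $\psi$ of order at most $k+1$.

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $\mathcal J$ be the vector space of jets $(D^2\psi,\dots,D^{3n+2}\psi)$. Let $j_\psi:\RR^n\times S^{n-1}\to\mathcal J\times S^{n-1}$ send $(x,\xi)$ to the jet at $x$ together with $\xi$.

Given countably many submanifolds of $\mathcal J\times S^{n-1}$, the map $j_\psi$ is transverse to all of them for $\psi$ in a dense $G_\delta$ subset of $\Psi$. This is Thom's argument. Transversality over a closed ball to a compact piece of a submanifold is an open condition. It is dense by parametric transversality, applied to $\psi+\chi P$, where $\chi$ is a cutoff equal to $1$ near the ball and $P$ is a small polynomial of degree at most $3n+2$.

We let $\mathcal G$ be such a set for the submanifolds that appear below. Here semialgebraic sets are split into finitely many manifolds, and locally defined ones are covered by countably many charts. In particular, subsets of $\mathcal J\times S^{n-1}$ of codimension greater than $2n-1$ are avoided, and so are subsets of $\mathcal J$ of codimension greater than $n$.

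{\bf Step 1: the spectrum.} Scalar matrices have codimension $\binom{n+1}2-1>n$, so $A$ is never scalar. Matrices with an eigenvalue of multiplicity at least three have codimension $5$, so they do not occur for $n\le4$. The jets that violate the pointwise hypothesis of Lemma~\ref{lem:rigid} have positive codimension, so that hypothesis holds on a dense open set.

{\bf Step 2: the set $M=\{(x,\xi)\in\RR^n\times S^{n-1}:\tau_2=0\}$.} The equation $p^{(1)}=0$ cuts out a submanifold of $\mathcal J\times S^{n-1}$ of codimension $n-1$, along which $dp^{(1)}$ has rank $n-1$. On it, let $A'$ and $B'$ be the restrictions to $\xi^\perp$ of the forms $A$ and $D^3\psi(\xi,\cdot,\cdot)$. They range over all pairs of symmetric matrices of size $d=n-1$. By \eqref{eq:q}, $p^{(2)}=0$ means $[A',B']=0$. Equivalently, $e_1=\xi$ extends to an orthonormal eigenbasis of $A$ with $\psi_{1ij}=0$ for $2\le i<j$. For $n=3$, the projection of $M$ to $\RR^3$ is therefore $\Gamma$.

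Put $b_i=\psi_{1ii}$. Commuting pairs with a repeated joint eigenvalue $(a_i,b_i)$ depend on at most $\binom d2-1+2(d-1)$ parameters. Among all pairs they have codimension at least $\binom d2+3>n$, so they are avoided. The remaining solutions of $\tau_2=0$ form a manifold $Z$ of codimension $d+\binom d2$. Local coordinates on $Z$ are the frame, the $a_i$, and the components of the higher derivatives in that frame, other than the vanishing $\psi_{1ij}$.

With $\xi$ fixed, the $(i,j)$ entry of $[A',B']$ has differential
\[
(a_i-a_j)\,dB'_{ij}-(b_i-b_j)\,dA'_{ij}.
\]
These are independent on $Z$, so the rank of $d(p^{(1)},p^{(2)})$ equals the codimension of $Z$. By transversality, $M=j_\psi^{-1}(Z)$ is a closed submanifold of dimension $n-\binom{n-1}2$. It is a surface for $n=3$, a curve for $n=4$, and empty for $n\ge5$. On compact sets,
\begin{equation}\label{eq:dist}
\tau_2\ge c\min\big(1,\dist(\cdot,M)\big).
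\end{equation}
We also require transversality to the hypersurfaces $\{a_i=a_j\}$ of $Z$. Then the points with simple spectrum are dense in $M$.

{\bf Step 3: the type is at most $4$.} Only $n=3,4$ need an argument. At a point of $Z$, freeze the frame, take $\eta=e_1$, and write $p_i=p_{e_i}$. For distinct $i,j\ge2$, formula \eqref{eq:top} gives
\begin{align*}
r_{ij}&:=H_{p_i}^2p_j=(a_i-a_1)(a_i-a_j)\psi_{1iij}+\cdots,\\
s_{ij}&:=H_{p_i}^3p_j=(a_i-a_1)^2(a_i-a_j)\psi_{1iiij}+\cdots .
\end{align*}
These are smooth local functions on $Z$, bounded by multiples of $|p^{(3)}|$ and $|p^{(4)}|$ respectively. Call $(i,j)$ \emph{good} if $a_i\notin\{a_1,a_j\}$. For a good pair, $r_{ij}$ and $s_{ij}$ have independent differentials.

If $n=4$, a good pair exists because there is no triple eigenvalue. The set $\{r_{ij}=s_{ij}=0\}$ has codimension $2$ in $Z$, so the curve $M$ avoids it.

If $n=3$, the surface $M$ avoids sets of codimension $3$ in $Z$. There are three cases.
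\begin{itemize}
\item The $a_i$ are distinct. Then $r_{23}=r_{32}=s_{23}=0$ are three independent equations.
\item We have $a_1=a_j\ne a_i$, where $\{i,j\}=\{2,3\}$. Then $a_1-a_j=r_{ij}=s_{ij}=0$ are three independent equations.
\item We have $a_2=a_3\ne a_1$, and hence $b_2\ne b_3$. We claim that
\[
r_{23}=(a_2-a_1)(b_3-b_2)\psi_{223},\qquad r_{32}=(a_2-a_1)(b_2-b_3)\psi_{233}.
\]
Then $a_2-a_3=r_{23}=r_{32}=0$ are three independent equations, so $p^{(3)}\ne0$ at such points of $M$.
\end{itemize}
To prove the claim, extend $e_1$ to a smooth unit eigenvector field, and extend $e_2,e_3$ to a smooth orthonormal frame of $e_1^\perp$. Near the point, $\{p^{(1)}=0\}$ is the manifold $\{p_2=p_3=0\}=\{\xi\parallel e_1(x)\}$. The field $H_{p_2}$ is tangent to it at the point and projects to $(a_2-a_1)e_2$. By \eqref{eq:q}, the restriction of $\{p_2,p_3\}$ to this manifold is
\[
(A'_{22}-A'_{33})B'_{23}+A'_{23}(B'_{33}-B'_{22}),
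\]
times a smooth factor that equals $1$ at the point. There $A'_{22}-A'_{33}$, $B'_{23}$ and $A'_{23}$ all vanish. Also $\partial_{e_2}A'_{23}=\psi_{223}$, because the terms from the moving frame cancel when $a_2=a_3$. This gives $r_{23}$, and $r_{32}$ follows by symmetry.

For $n=3$ we require in addition transversality to the hypersurfaces $\{r_{ij}=0\}$ of $Z$, for good pairs. Every zero of $p^{(3)}$ on $M$ falls under one of the first two cases. So at each such zero, some $r_{ij}|_M$ has nonzero differential.

{\bf Step 4: finite type.} A complex zero $\xi\ne0$ of $p^{(1)}(x,\cdot)$ is an eigenvector of $A(x)$. If its eigenvalue is simple, then $\xi$ is a multiple of a real vector, and $\tau_4(x,\xi)>0$ by Step 3.

Otherwise, the same complex eigenspace contains some $w\ne0$ with $w\cdot\xi=0$. Since $A$ is not scalar, there is also an eigenvector $v$ with a different eigenvalue. By \eqref{eq:top}, each equation $H_{p_v}^kp_w=0$, for $1\le k\le3n$, is a nontrivial affine condition on $D^{k+2}\psi$ once the lower derivatives are given. For fixed $(A,\xi)$, the higher jets with $\tau_{3n+1}=0$ thus have codimension at least $3n$. The unit sphere of $\mathbb C^n$ has dimension $2n-1$. So the jets that admit such a $\xi$ form a semialgebraic subset of $\mathcal J$ of codimension at least $n+1$, which is avoided. The pair is therefore of finite type. With Step 1 and Lemma~\ref{lem:rigid}, this proves (a).

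{\bf Step 5: upper bounds for $R_\lambda$.} Take $\kappa=4$. If $R_\lambda(x)>\rho$, then $\rho\le C$, and some $\xi$ satisfies
\[
\tau_2(x,\xi)<t:=\lambda/\rho,\qquad\tau_3(x,\xi)<s:=\lambda/\rho^2 .
\]
Let $V(\rho)=|\{x\in K:R_\lambda(x)>\rho\}|$, so that $\|R_\lambda\|^2_{L^2(K)}=\int_0^\infty2\rho V(\rho)\,d\rho$.

Suppose first that no point of $M$ lies over $K$. This holds for $n\ge5$, and for $n=3$ when $K\cap\Gamma=\emptyset$. Then $R_\lambda\le C\lambda$ on $K$.

If $n=4$, then by \eqref{eq:dist} the set measured by $V$ is covered by $C/t$ balls of radius $t$ when $t$ is small. So $V(\rho)\le C\min(1,t^3)$, and again $\|R_\lambda\|_{L^2(K)}\le C\lambda$.

If $n=3$ and $t$ is small, then $(x,\xi)$ is within $Ct$ of a point of $M$ at which $|p^{(3)}|\le Cs$; note that $t\le Cs$. By the end of Step 3, the relevant compact part of $M\cap\{|p^{(3)}|\le Cs\}$ is covered by $C\min(1,s)t^{-2}$ balls of radius $t$. So $V(\rho)\le Ct\min(1,s)$. This bound is trivial when $t$ is not small. Hence
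\[
\|R_\lambda\|_{L^2(K)}^2\le C\lambda\int_0^\infty\min(1,\lambda/\rho^2)\,d\rho\le C\lambda^{3/2}.
\]
Corollary~\ref{cor:holder}, with $\gamma=1$ and $\gamma=3/4$, gives the exponents $2/3$ and $7/11$.

{\bf Step 6: optimality.} By Step 1, the interior of $K$ contains a closed ball $K_0$ with simple spectrum. Since $R_\lambda\ge c\lambda$, Corollary~\ref{cor:holder} excludes every exponent above $2/3$.

Now let $n=3$, and suppose that the interior of $K$ meets $\Gamma$. By Step 2 we can center $K_0$ at a point of $\Gamma$ with simple spectrum. Near a corresponding point of $M$, the set $\{p^{(1)}=0\}$ is the graph of an eigenvector field. So $M$ projects there onto a smooth piece of surface in $K_0$. For $x$ within $\lambda^{1/2}$ of this surface, some $\xi$ has $\tau_2(x,\xi)\le C\lambda^{1/2}$, and hence $R_\lambda(x)\ge c\lambda^{1/2}$. Thus $\|R_\lambda\|^2_{L^2(K_0)}\ge c\lambda^{3/2}$, and Corollary~\ref{cor:holder} excludes every exponent above $7/11$.
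\end{proof}

\end{document}
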